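\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\calO}[1]{\mathcal{O}\left(#1\right)}

\title{A Vertex Argument for Approximate Recovery\\ in One-Bit Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-bit compressed sensing, the direction of a sparse vector must be
estimated from the signs of linear measurements. The superset theorem of
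Flodin, Gandikota and Mazumdar does this with a group testing matrix followed
by a Gaussian matrix. Its one difficult step is to show that the Gaussian
matrix works for all sparse signals at once. We give a short, self-contained
proof of the theorem, including this step. If a matrix fails to separate two
distant $k$-sparse unit vectors, then the vectors can be moved, remaining
distant and unseparated, until each lies on $k-1$ of the measurement
hyperplanes. A union bound over pairs of such vertices completes the proof. No
covering of the sphere, margin estimate or symmetrization is needed.
\end{abstract}

\section{Introduction}

A comparator records only whether its input is positive or negative. One-bit
compressed sensing \cite{BB08} asks how much can be learned about a $k$-sparse
signal $\x\in\R^n$ from such readings, that is, from $\sign(M\x)$. The length
of $\x$ is lost, so the goal is to find its direction up to Euclidean error
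$\epsilon$. A scheme is universal if one matrix $M$ serves every signal in the
class under consideration.

Flodin, Gandikota and Mazumdar \cite{FGM19} split $M$ into two blocks. The
first confines the support of $\x$ to a set of size $\calO{k}$, and the second
estimates $\x$ inside that set. Their main theorem (Theorem~4 of the corrected
version of their paper) says that
\begin{equation}\label{eq:rows}
\calO{k\log\frac nk+\frac k\epsilon\log\frac{n^{3/2}}{k\epsilon}}
\end{equation}
rows suffice for all signals that cause no cancellation in the first block.
Nonnegative signals are an example. Nearly all the work lies in the second
block. A Gaussian row separates two \emph{fixed} unit vectors at distance more
than $\epsilon$ with probability at least $\epsilon/\pi$, but there are
infinitely many pairs to separate. This paper simplifies the passage from one
pair to all pairs.

\paragraph{Prior Results.}
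Two methods have been used for this passage. The first covers the sparse unit
vectors by small balls and asks for hyperplanes that separate whole balls.
Jacques, Laska, Boufounos and Baraniuk \cite[Theorem~2]{JLBB13} obtained
$\calO{\frac k\epsilon\log\frac n\epsilon}$ rows in this way. The proof in
\cite{FGM19} is a streamlined version, which bounds the chance that a
hyperplane cuts a ball by using the Beta density and Stirling's formula. Bilyk
and Lacey \cite[Theorem~1.5]{BL15} use hyperplanes that cross a geodesic
transversely. Their theorem applies to any subset of the sphere, and gives
$\calO{\frac k\epsilon\log\frac{2n}{k\epsilon}}$ rows for sparse vectors. Each
of these proofs needs a covering bound, an estimate for separation with a
margin, and a step that transfers the conclusion from the centers to the other
points.

The second method comes from learning theory; see Ahsen and Vidyasagar
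\cite{AV17}. One bounds the VC dimension of sparse halfspaces and applies the
sampling theorem of \cite{HW87,BEHW89}. The deduction is quick, but the
difficulty then sits in that theorem, whose proof uses a second sample, a
symmetrization argument and the Sauer--Shelah lemma.

\paragraph{Our Results.}
We prove the main theorem of \cite{FGM19} in full, including the existence of
both blocks (Theorem~\ref{thm:main}). The simplification is in
Appendix~\ref{app}. We show that, whatever the matrix, it is enough to
separate the \emph{vertices} of its own hyperplane arrangement
(Lemma~\ref{lem:slide}). This reduction loses nothing in $\epsilon$. For a
Gaussian matrix, two vertices depend on fewer than $2k$ rows, so to the other
rows they are just a fixed pair. The bound $\epsilon/\pi$ is then the only
probability estimate required. Table~\ref{tab} compares the three methods.

\begin{table}[h]
\centering\small
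\caption{What each analysis of the Gaussian block needs besides a union bound}
\label{tab}
\begin{tabular}{lll}
\toprule
Method & Reduction to finitely many events & Probability estimates\\
\midrule
Covering & covering bound, choice of radius, transfer
  & separation with a margin\\
VC theory & second sample, VC bound, Sauer--Shelah
  & $\epsilon/\pi$, binomial tail, random swaps\\
This paper & moving a point along a circle & $\epsilon/\pi$\\
\bottomrule
\end{tabular}
\end{table}

A union bound over objects defined by a few sample points is an old device. It
underlies Clarkson's analysis of random hyperplane arrangements \cite{Cla87},
which is the closest relative of our argument, and the sample compression
bound of Littlestone and Warmuth \cite{LW86}. Moving a point until more
constraints become tight is the textbook way to reach a vertex in linear
programming. Our contribution is to apply these ideas to a pair of distant
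sparse vectors, which to our knowledge has not been done for this problem. The
proof replaces $n^{3/2}$ by $2n$ in \eqref{eq:rows}, but that order already
follows from \cite{BL15}. The group testing steps are standard, and we include
their proofs so that no outside result is needed.

\section{Definitions}

Throughout, $n\ge2$, $1\le k\le n$ and $0<\epsilon\le1$. Logarithms are
natural, $[n]=\{1,\dots,n\}$, and $M_i$ is row $i$ of $M$. A vector is
$k$-sparse if its support has at most $k$ elements, and a signal is a nonzero
vector in $\R^n$. The function $\sign$ acts entrywise, with $\sign(0)=0$.

\begin{definition}
A $0/1$ matrix with $n$ columns is \textbf{$(k,l)$-list disjunct} if, for all
disjoint $S,L\subseteq[n]$ with $|S|=k$ and $|L|=l$, some row vanishes on $S$
but not on $L$.
\end{definition}

\begin{definition}
A matrix $A$ allows \textbf{$\epsilon$-approximate recovery within}
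$T\subseteq[n]$ if some decoder, which may depend on $T$, maps $\sign(A\x)$ to
a unit vector at distance at most $\epsilon$ from $\x/\|\x\|_2$, for every
$k$-sparse signal $\x$ supported in $T$.
\end{definition}

Recovery within $[n]$ is called universal. It implies recovery within every
$T$.

\section{Upper Bounds for Universal Approximate Recovery}

We treat the two blocks in turn and then stack them. The hypothesis that
\cite{FGM19} places on a $0/1$ matrix $B$ and a signal $\x$ is that no
measurement vanishes through cancellation.

\begin{property}\label{prop}
For every $i$, if $B_i\x=0$ then $\supp(B_i)\cap\supp(\x)=\emptyset$.
\end{property}

Under this hypothesis the usual group testing decoder applies, as observed in
\cite{FGM19}.

\begin{lemma}\label{lem:superset}
Let $B$ be $(k,l)$-list disjunct, and let $\x$ be a $k$-sparse signal such
that Property~\ref{prop} holds. Let $T$ be the set left after deleting from
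$[n]$ the support of every row with $\sign(B_i\x)=0$. Then
$\supp(\x)\subseteq T$ and $|T|<k+l$.
\end{lemma}

\begin{proof}
Property~\ref{prop} gives the inclusion. If $|T|\ge k+l$, choose disjoint
$S,L\subseteq T$ of sizes $k$ and $l$ with $\supp(\x)\subseteq S$. Some row
vanishes on $S$ but not on $L$. Its outcome is $0$, so an element of $L$ was
deleted, a contradiction.
\end{proof}

Small list disjunct matrices are known to exist \cite{DGV05}. Here is the
standard random construction.

\begin{lemma}\label{lem:disjunct}
There is a $(k,k)$-list disjunct matrix with $\calO{k\log\frac nk}$ rows.
\end{lemma}

\begin{proof}
If $n<2k$, the condition is vacuous and no rows are needed. Otherwise take $m$
rows with independent entries, each equal to $0$ with probability $2^{-1/k}$
and to $1$ otherwise. For disjoint $k$-sets $S$ and $L$, a row vanishes on $S$
but not on $L$ with probability $1/4$. The matrix therefore fails with
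probability at most $\binom nk^2(3/4)^m\le(en/k)^{2k}e^{-m/4}$, which is less
than $1$ once $m>8k\log(en/k)$.
\end{proof}

The next lemma provides the second block. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:gauss}
Let $0<\eta<1$, and let $A$ be an $m\times n$ matrix with independent
$\mathcal N(0,1)$ entries, where
\begin{equation}\label{eq:m}
m\ge\frac{2\pi}{\epsilon}\left(2k\log\frac{50n}{k\epsilon}+\log\frac1\eta\right).
\end{equation}
With probability at least $1-\eta$, all $k$-sparse unit vectors $\x,\y$ with
$\sign(A\x)=\sign(A\y)$ satisfy $\|\x-\y\|_2\le\epsilon$. In that event $A$
allows universal $\epsilon$-approximate recovery: the decoder returns any
$k$-sparse unit vector with the observed signs.
\end{lemma}

The theorem of \cite{FGM19} follows from these three lemmas.

\begin{theorem}\label{thm:main}
Let $M=\begin{bmatrix}M^{(1)}\\ M^{(2)}\end{bmatrix}$. Suppose that $M^{(1)}$
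is $(k,l)$-list disjunct, and that $M^{(2)}$ allows $\epsilon$-approximate
recovery within each superset $T$ that Lemma~\ref{lem:superset} produces from
$M^{(1)}$. Then a single decoder recovers $\x/\|\x\|_2$ from $\sign(M\x)$,
with error at most $\epsilon$, for every $k$-sparse signal $\x$ such that
Property~\ref{prop} holds for $M^{(1)}$ and $\x$.

Moreover, for every $l\ge k$ such blocks exist with $\calO{k\log\frac nk}$ and
$\calO{\frac k\epsilon\log\frac{2n}{k\epsilon}}$ rows respectively, and a
Gaussian matrix serves as $M^{(2)}$ with high probability. The total number of
rows is then within the bound \eqref{eq:rows}.
\end{theorem}

\begin{proof}
Compute $T\supseteq\supp(\x)$ from $\sign(M^{(1)}\x)$ by
Lemma~\ref{lem:superset}, and apply the decoder for $T$ to $\sign(M^{(2)}\x)$.

For existence, take $M^{(1)}$ from Lemma~\ref{lem:disjunct}; it is
$(k,l)$-list disjunct for all $l\ge k$. Take $M^{(2)}$ from
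Lemma~\ref{lem:gauss}, say with $\eta=(k\epsilon/(50n))^k$. Finally,
$n^{3/2}/(k\epsilon)\ge\sqrt2$, so
$\log\frac{2n}{k\epsilon}\le3\log\frac{n^{3/2}}{k\epsilon}$.
\end{proof}

\begin{remark}
One might ask $M^{(2)}$ to recover every signal supported in $T$, whether or
not it is $k$-sparse. For this, use Lemma~\ref{lem:gauss} with $\min(n,k+l)$
in place of $k$. When $l=\calO{k}$, the cost is a constant factor.
\end{remark}

The two special cases given in \cite{FGM19} follow as they do there.

\begin{corollary}\label{cor:nonneg}
A single matrix, with the number of rows in \eqref{eq:rows}, recovers the
direction of every nonnegative $k$-sparse signal with error at most $\epsilon$.
\end{corollary}

\begin{proof}
A nonempty sum of positive numbers is not zero, so Property~\ref{prop} holds.
\end{proof}

\begin{corollary}
A single matrix with $\calO{k^{3/2}\log n}$ rows recovers every $k$-sparse
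signal in $\{0,1\}^n$ exactly.
\end{corollary}

\begin{proof}
After normalization, two distinct such signals differ by at least $1/\sqrt k$
in some coordinate. Apply Corollary~\ref{cor:nonneg} with
$\epsilon=1/(3\sqrt k)$, and return the $k$-sparse binary signal whose
direction is nearest to the estimate.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:gauss}}\label{app}

A row $A_i$ \emph{separates} $\x$ and $\y$ if $(A_i\x)(A_i\y)<0$. Call two
$k$-sparse unit vectors \emph{confusable} if they are at distance more than
$\epsilon$ and no row of $A$ separates them. Vectors with the same signs are
not separated, so it suffices to rule out confusable pairs. We use one
classical fact; see, for example, \cite[Lemma~3.2]{GW95}.

\begin{fact}\label{fact}
A standard Gaussian row separates fixed unit vectors $\x,\y$ with probability
at least $\|\x-\y\|_2/\pi$.
\end{fact}

\begin{proof}
Let $\theta\ge\|\x-\y\|_2$ be the angle between them. The projection of the
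row onto a plane containing both vectors has uniform direction, and the
separating directions form two arcs of length $\theta$.
\end{proof}

The following deterministic lemma takes the place of the covering argument.

\begin{lemma}\label{lem:slide}
Let $A$ be any real $m\times n$ matrix with $m\ge k-1$. If there is a
confusable pair, then there is one, $(\x,\y)$, for which $A\x$ and $A\y$ each
have at least $k-1$ zero entries.
\end{lemma}

\begin{proof}
Choose a confusable pair with the largest total number of zeros in $A\x$ and
$A\y$. Suppose that one of these, say $A\x$, has at most $k-2$ zeros. Fix a
$k$-set $S\supseteq\supp(\x)$. The vectors $\z$ supported in $S$ that satisfy
$A_i\z=0$ whenever $A_i\x=0$ form a space of dimension at least $2$. Its unit
sphere therefore contains a great circle $C$ through $\x$. Consider
\[
\Gamma=\{\z\in C:\|\z-\y\|_2>\epsilon\}
      =\{\z\in C:\langle\z,\y\rangle<1-\epsilon^2/2\},
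\]
which contains $\x$. Since $1-\epsilon^2/2>0$, this set is either all of $C$
or an arc longer than a semicircle. Hence every row of $A$ is orthogonal to
some point of $\Gamma$.

Because $m\ge k-1$, the vector $A\x$ has a nonzero entry. We can thus move
$\x$ along $\Gamma$ until the first moment at which a nonzero entry of $A\x$
becomes zero. The old zeros persist and no entry has taken the opposite sign.
The new pair is therefore confusable and has more zeros, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Note that \eqref{eq:m} gives $m\ge2k$. Almost surely, every $(k-1)\times k$
submatrix of $A$ has rank $k-1$. So for each $k$-set $S\subseteq[n]$ and each
$(k-1)$-set $I\subseteq[m]$, exactly two unit vectors supported in $S$ are
orthogonal to the rows in $I$. Call them \emph{vertices}, and label them
$(S,I,\pm)$ by the sign of their first nonzero coordinate. There are
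$N=2\binom nk\binom m{k-1}$ labels, and the vertex $(S,I,\pm)$ depends only on
the rows in $I$. By Lemma~\ref{lem:slide}, if any pair is confusable then some
pair of vertices is.

Fix two labels and condition on the fewer than $2k$ rows that they name. This
fixes both vertices. If their distance is at most $\epsilon$, they are not
confusable. Otherwise, by Fact~\ref{fact}, each remaining row separates them
independently with probability at least $\epsilon/\pi$. Summing over pairs of
labels gives
\[
\Pr[\text{some pair is confusable}]\le N^2e^{-\epsilon(m-2k)/\pi}.
\]

To simplify this bound, put $t=\epsilon/(4\pi)\le1/2$. By the binomial
theorem, $2\binom m{k-1}t^k\le(1+t)^m\le e^{tm}$. Together with
$\binom nk\le(en/k)^k$, this gives $N\le\left(\frac{en}{kt}\right)^ke^{tm}$.
Since $4\pi e^{1+1/\pi}<50$, we conclude that
\[
\Pr[\text{some pair is confusable}]
\le\left(\frac{50n}{k\epsilon}\right)^{2k}e^{-\epsilon m/(2\pi)}\le\eta,
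\]
where the last step is \eqref{eq:m}.
\end{proof}

\end{document}
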